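\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Approximating the Average Run Length of a Moving Average of Span $k$ from $O(\sqrt{k})$ Survival Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average run length $L$ of a moving sum algorithm of span $k$ is often approximated from the probabilities $q_1,\dots,q_n$ that the first tests raise no alarm. The classical bounds need $n=k$. Kar, Mehrotra and Varshney observed numerically that $n=\lceil k/2\rceil$ can be enough. We show that the critical order is $\sqrt k$. For the moving average, with any i.i.d.\ noise and any threshold, an explicit linear combination of $q_1,\dots,q_n$ gives $1/L$ with relative error $O(e^{-cn^2/k}+k/L)$. Its coefficients depend only on $k$ and $n$. The same holds for the one-sided filtered derivative with symmetric i.i.d.\ noise. Conversely, for $n\le c\sqrt k$, every function of $q_1,\dots,q_n$ has worst-case relative error bounded away from zero, even for arbitrarily large $L$. For the moving average with large $L$, our error bound is optimal at every order $n<k$, up to a power of $k$. We also determine, up to constant factors, how many digits of the $q_i$ are needed. Finally, we prove that the half-order approximation for the one-sided filtered derivative has error at most $8k$ for every i.i.d.\ noise.
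\end{abstract}

\maketitle

\section{Introduction}
A moving sum (MOSUM) algorithm watches a weighted sum of the last $k$ observations and signals a change when the sum exceeds a threshold. The two most common examples are the moving average (MA), which has equal weights, and the filtered derivative (FD), which compares the two halves of the window. The threshold is chosen by means of the average run length (ARL), the expected number of observations up to a false alarm.

The ARL is an infinite sum of survival probabilities $q_n$. Each is a multivariate probability distribution function (MPDF) of order $n$ and becomes harder to compute as $n$ grows. It is therefore natural to ask at which order one may stop. The bounds of \cite{Lai74} and \cite{Bohm90}, called the LBH bounds, use order $k$. \cite{Kar09} applied a series of \cite{Rob78} to the MA and FD schemes. Their computations for normal noise suggested that order $\lceil k/2\rceil$ is adequate.

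There is an obstacle to going below $k$. The first $n$ tests do not show whether an alarm tends to recur after a pause longer than $n$, and such recurrences affect the ARL. For the weights $(1,0,\dots,0,1)$, for example, $q_n=q_1^n$ for all $n<k$, whatever the noise. Yet for rare Bernoulli noise the ARL is asymptotic to $2/(1-q_1)$ at threshold $0$ and to $1/(1-q_1)$ at threshold $1$.

In this paper, we show that the symmetry of the MA and FD weights removes this obstacle. The survival probabilities are the Bernstein coefficients of a polynomial that is bounded on a disc, so they can be extrapolated. This gives a new series for the reciprocal of the ARL $L$. Truncated at order $n$, it has relative error $O(e^{-cn^2/k}+k/L)$. The result holds for the MA scheme with any i.i.d.\ noise, and for the one-sided FD scheme with symmetric i.i.d.\ noise. The term $k/L$ has the same order as the relative width of the LBH bounds. We then construct pairs of noise distributions with identical $q_1,\dots,q_n$ and different ARLs. They show that the order $\sqrt k$ cannot be lowered by any formula based on these probabilities alone.

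Section \ref{sec:not} fixes the notation. Section \ref{sec:main} derives the new series and its error bound. Section \ref{sec:opt} proves optimality and treats MPDFs of finite precision. Section \ref{sec:comp} returns to the approximation of order $\lceil k/2\rceil$, and Section \ref{sec:conc} concludes.

\section{Notations}\label{sec:not}
Let $X_1,X_2,\dots$ be i.i.d.\ real random variables. We assume no moments and no density. The noise is called symmetric if its distribution is symmetric about some point. For $j\ge1$, the test statistics are
\begin{align*}
\text{MA:}\quad Y_j&=\sum_{i=j}^{j+k-1}X_i, & m&=k, & \theta&=1,\\
\text{FD:}\quad Y_j&=\sum_{i=j}^{j+m-1}(X_i-X_{i+m}), & m&=k/2, & \theta&=2/3,
\end{align*}
where $k$ is even in the second case. The parameters $m$, $\theta$ and $s=k/m$ let us treat both schemes together. Test $j$ raises an alarm if $Y_j>h$. We use the following quantities:
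\begin{itemize}
\item $q_n=P(Y_1,\dots,Y_n\le h)$, the survival probability, with $q_n=1$ for $n\le0$;
\item $p_n=q_{n-1}-q_n$, the probability that the first alarm comes at test $n$;
\item $L=k+\sum_{n\ge1}q_n$, the ARL.
\end{itemize}
We assume $q_1<1$, so that $L<\infty$. By stationarity,
\begin{equation}\label{eq:pn}
\begin{aligned}
p_n&=P(Y_1>h,\ Y_2,\dots,Y_n\le h),\\
p_n-p_{n+1}&=P(Y_1>h,\ Y_2,\dots,Y_n\le h,\ Y_{n+1}>h).
\end{aligned}
\end{equation}

We write $\Delta q_n=q_{n+1}-q_n$ and $(a)_i=a(a+1)\cdots(a+i-1)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Finally, let
\[
\rho_{m,j}=\frac{m!^2}{(m-j)!\,(m+j)!}=\prod_{i=1}^j\frac{m+1-i}{m+i}.
\]
The $i$th factor is $(1-y)/(1+y)\le e^{-2y}$ with $y=(2i-1)/(2m+1)$. Hence
\begin{equation}\label{eq:rho}
\rho_{m,j}/\rho_{m,n}\le e^{-2(j^2-n^2)/(2m+1)},\qquad 0\le n\le j\le m.
\end{equation}

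\section{Main results}\label{sec:main}
Put $t=\theta(1-v)$ and define
\begin{equation}\label{eq:F}
F(v)=q_1-\sum_{j=0}^m\binom mj t^j(1-t)^{m-j}q_{j+1}=\sum_{d=0}^mA_dv^d .
\end{equation}
For a general stationary sequence, the coefficients $A_d$ can be exponentially large in $m$. Theorem \ref{thm:disc} shows that this does not happen for our two schemes.

\begin{theorem}[A bounded generating polynomial]\label{thm:disc}
Consider the MA scheme with arbitrary noise, or the FD scheme with symmetric noise. Then $|q_1-F(v)|\le q_1$ for all complex $v$ with $|v|\le1$. Consequently,
\[
0\le A_0\le 1-q_{m+1},\qquad |A_d|\le 2A_0\quad(1\le d\le m).
\]
\end{theorem}

\begin{proof}
For $1\le i\le m$, let $(\xi_i,\xi_i')$ be $(X_i,X_{i+m})$ for MA and $(X_i-X_{i+m},X_{i+m}-X_{i+2m})$ for FD. These pairs are i.i.d., both components have the same law $\mu$, and
\begin{equation}\label{eq:scan}
Y_{j+1}=\sum_{i\le j}\xi_i'+\sum_{i>j}\xi_i,\qquad 0\le j\le m.
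\end{equation}
Let $Kf(x)=\E[f(\xi_1')\mid\xi_1=x]$, acting on complex $L^2(\mu)$. For MA, this is the orthogonal projection on the constants.

For FD, we may take the centre of symmetry to be $0$. Write $(\xi_1,\xi_1')=(X-X',X'-X'')$. The substitution $(X,X',X'')\mapsto(-X'',-X',-X)$ interchanges the two components, so $K$ is self-adjoint. For real $f$ with mean zero, put $f_1(x)=\E f(x-X')$ and $f_2(x)=\E f(X-x)$. The variables $f_1(X)$ and $f_2(X')$ are projections of $f(X-X')$ on orthogonal subspaces. Therefore
\[
|\langle f,Kf\rangle|=|\E f_1(X')f_2(X')|\le\tfrac12\bigl(\|f_1\|^2+\|f_2\|^2\bigr)\le\tfrac12\|f\|^2 .
\]
Since $K1=1$, the spectrum of $K$ lies in $[-1/2,1]$.

In both cases, $\theta(I-K)$ is self-adjoint with spectrum in $[0,1]$. The normal operator
\[
T=(1-t)I+tK=I-(1-v)\theta(I-K)
\]
thus has its spectrum in the segment from $1$ to $v$. It is a contraction when $|v|\le1$.

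On $L^2(\mu^m)$, let $K_i$ and $T_i$ act on coordinate $i$. Let $M$ be multiplication by the indicator $\chi$ of $\{x_1+\dots+x_m\le h\}$. Expand
\[
Z=\int \chi\,T_1MT_2M\cdots MT_m\chi\;d\mu^m
\]
by choosing $(1-t)I$ or $tK_i$ in each factor. Suppose that $K_i$ is chosen at $i_1<\dots<i_j$. The resulting integral is the probability that the sum starts and stays at most $h$ while coordinates $i_1,\dots,i_j$ are replaced, in turn, by their primed partners. Since $\chi$ is symmetric, \eqref{eq:scan} identifies this probability as $q_{j+1}$. Hence $Z=q_1-F(v)$. All the operators are contractions, so $|Z|\le\|\chi\|^2=q_1$.

In particular, $\operatorname{Re}F\ge0$ on the unit circle. Carath\'eodory's argument now gives, for $d\ge1$,
\[
|A_d|=\Bigl|\frac1\pi\int_0^{2\pi}\operatorname{Re}F(e^{ix})\,e^{-idx}\,dx\Bigr|\le2A_0 .
\]
Finally, $q_1-A_0$ is an average of $q_1,\dots,q_{m+1}$.
\end{proof}

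As an illustration, take the two special cases of \cite{Kar09}, which have $k=2$, $h=0$ and a density symmetric about $0$. For MA, $(q_1,q_2,q_3)=(\frac12,\frac13,\frac5{24})$ and $q_1-F(v)=(5+6v+v^2)/24$. For FD, $(q_1,q_2)=(\frac12,\frac16)$ and $q_1-F(v)=(5+4v)/18$.

\subsection{Earlier approximations based on MPDFs}
For positive weights, the LBH bounds are
\begin{equation}\label{eq:lbh}
1+q_k/p_k\le L\le k+q_k/p_k .
\end{equation}
The series of \cite{Rob78} continues $q_n$ geometrically with ratio $r_n=q_n/q_{n-1}$, which gives
\begin{equation}\label{eq:Ln}
L_n=k+\sum_{i=1}^{n-1}q_i+\frac{q_n}{1-r_n}=k+\sum_{i=1}^{n-1}q_i+\frac{q_nq_{n-1}}{p_n}.
\end{equation}
\cite{Kar09} bound its error in terms of the distance of the ratios from their limit, which is assumed to exist. The product approximations for scan statistics of \cite{Glaz91} and \cite{Haiman07} use orders between $k$ and about $2k$. Other approaches use the form of the noise distribution, through large deviations \citep{Fang14} or a diffusion approximation \citep{Noonan19}.

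The scale $\sqrt k$ is familiar from approximate inclusion--exclusion \citep{Linial90,Kahn96}. There, the probability of a union of $k$ events is approximated from the probabilities of \emph{all} intersections of at most $n$ of them. For $n$ of order $\sqrt k$, their number is superpolynomial in $k$. We use only the $n$ numbers $q_1,\dots,q_n$.

Theorem \ref{thm:disc} links our problem to polynomials with bounded coefficients and a multiple zero at $1$. These were studied by \cite{BEK99} and, by means of discrete orthogonal polynomials, by \cite{Kras04}. The polynomial estimates below, including the use of square nodes in Section \ref{sec:opt}, adapt methods from that area. The new ingredients are Theorem \ref{thm:disc}, the FD part of Lemma \ref{lem:rate}, and the noise distributions of Section \ref{sec:opt}.

\subsection{Reduction of the ARL to $p_{m+1}$}
The first part of the next lemma is an elementary variant of \eqref{eq:lbh}.

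\begin{lemma}\label{lem:rate}
The following hold for arbitrary noise.
\begin{enumerate}
\item For any alarm rule that depends on the last $k$ observations, and all $j\ge1$,
\[
1-q_j\le (k+j-1)/L,\qquad Lp_j\ge q_{j-1},\qquad Lp_k\le1 .
\]
\item For the FD scheme, $Lp_m\le1+6k/L$.
\end{enumerate}
Consequently, $|Lp_{m+1}-1|$ is at most $2k/L$ for MA and at most $6k/L$ for FD.
\end{lemma}

\begin{proof}
1. Disjoint blocks of $k+j-1$ observations contain an alarm independently, each with probability $1-q_j$. This gives the first inequality.

For $n\ge j$, tests $n-j+1,\dots,n$ are independent of tests $1,\dots,n-j+1-k$. Thus $p_n\le p_jq_{n-j+1-k}$. Summing over $n\ge j$ gives the second inequality.

For the third, restart the algorithm on fresh observations after each alarm. By the renewal theorem, its alarms have rate $1/L$. An alarm of the original sequence that follows $k-1$ tests without alarm is also an alarm of the restarted algorithm. Such alarms have rate $p_k$.

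2. We use the inequality of \cite{Reimer00}: for a product measure on $\{0,1\}^N$ and any events $A,B$, we have $P(A\,\square\,B)\le P(A)P(B)$. Here $A\,\square\,B$ is the event that there are two disjoint sets of coordinates whose values force $A$ and $B$ respectively.

Let $E_i$ be the event that $Y_i>h$ and the next alarm comes at some $j$ with $m\le j-i<k$. By \eqref{eq:pn}, $P(E_i)=p_m-p_k$. The events $E_1,\dots,E_m$ are disjoint. Let $A$ be the event of an alarm among tests $1,\dots,m$, and $B$ that of an alarm among tests $m+1,\dots,3m-1$.

Suppose first that the noise takes finitely many values $x_1<\dots<x_r$. Represent each observation as $x_l$, where $l$ is the position of the first $1$ in a string of $r$ independent bits with suitable probabilities, the last bit being $1$. The zeros before position $l$ force the observation to be at least $x_l$. The $1$ at position $l$ forces it to be at most $x_l$. Hence an alarm is forced by the initial zeros of the observations with positive weight, together with the first ones of those with negative weight.

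When $j-i\ge m$, every observation shared by $Y_i$ and $Y_j$ has opposite weights in the two sums. The two forcing sets are then disjoint. Thus $E_i\subset A\,\square\,B$ for $i\le m$, and
\begin{equation}\label{eq:reimer}
m(p_m-p_k)\le(1-q_m)(1-q_{k-1}).
\end{equation}
For general noise, truncate the observations to $[-N,N]$, round them to multiples of $1/N$, and use the threshold $h+2k/N$. Every alarm indicator converges almost surely as $N\to\infty$, so \eqref{eq:reimer} persists. By part 1, its right side is at most $(3m/L)(2k/L)$, and $p_k\le1/L$. This proves part 2.

The last assertion follows because $p_n$ is nonincreasing and $Lp_{m+1}\ge q_m\ge1-2k/L$.
\end{proof}

\subsection{A new series and its error bound}
For $0\le j\le m$, define
\begin{align*}
S_j&=\sum_{i=1}^j\binom ji\frac{(j+3)_i}{(3)_i}\,\theta^i\,\Delta^iq_1,\\
G_j(v)&=(1-v)^j\sum_{i=0}^{m-j}\binom{i+j+2}{i}\frac{\binom{m-i}{j}}{\binom mj}\,v^i,\\
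\nu_j&=\frac{2(m+j+1)(m+j+2)(m+j+3)}{(2j+3)(j+1)^2(j+2)^2\,\rho_{m,j}}.
\end{align*}
Let $v_0=1-1/\theta$, which is $0$ for MA and $-1/2$ for FD. Our approximation of $1/L$, and its error constant, are
\begin{equation}\label{eq:lambda}
\lambda_n=\frac1{\theta m}\sum_{j=1}^{n-1}\frac{G_j'(v_0)}{\nu_j}S_j,
\qquad
e_n=\Bigl(\sum_{j=n}^m\frac{G_j'(v_0)^2}{\nu_j}\Bigr)^{1/2}.
\end{equation}
For MA, we simply have $G_j'(0)=3-j(j+3)/k$. The number $\lambda_n$ is a linear combination of $q_1,\dots,q_n$. Neither its coefficients nor $e_n$ depend on the noise or the threshold.

\begin{theorem}[Order $\sqrt k$ is sufficient]\label{thm:main}
Let $1\le n\le m$, and let the threshold be arbitrary.
\begin{enumerate}
\item For the MA scheme with arbitrary noise,
\[
|L\lambda_n-1|\le5e_n+\frac{2k}L,\qquad
e_n\le C\Bigl(1+\frac{n^2}k\Bigr)^2\sqrt{\rho_{k,n}}\le Ce^{-cn^2/k}.
\]
\item For the FD scheme with symmetric noise,
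\[
|L\lambda_n-1|\le11e_n+\frac{6k}L,\qquad e_n\le Ce^{-cn^2/k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The Hahn polynomials
\[
H_j(d)=\sum_{i=0}^j(-1)^i\binom ji\frac{(j+3)_i}{(3)_i}\frac{\binom di}{\binom mi}
\]
are orthogonal on $\{0,\dots,m\}$ with weight $\binom{d+2}2$, and their squared norms are $\nu_j$. Their Rodrigues formula says that $G_j(v)=\sum_{d=0}^m\binom{d+2}2H_j(d)v^d$. See \citet[Section 9.5]{KLS10}, with parameters $\alpha=2$, $\beta=0$. Thus $G_0,\dots,G_m$ is an orthogonal basis of the polynomials of degree at most $m$ for the inner product
\[
\Bigl\langle\sum a_dv^d,\sum b_dv^d\Bigr\rangle=\sum_d a_db_d\Big/\binom{d+2}2,
\]
and $\|G_j\|^2=\nu_j$.

Newton's formula turns \eqref{eq:F} into $F(v)=-\sum_{i\ge1}\binom mi\theta^i(1-v)^i\Delta^iq_1$. Therefore $\sum_dA_d=0$ and
\[
\sum_dA_d\binom di=-\binom mi(-\theta)^i\Delta^iq_1\qquad(i\ge1).
\]
It follows that $\langle F,G_j\rangle=\sum_dA_dH_j(d)=-S_j$. Differentiating \eqref{eq:F} at $v_0$, where $t=1$, gives $F'(v_0)=-\theta mp_{m+1}$. Expanding $F$ in the basis $G_j$, we obtain the exact identity
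\[
p_{m+1}=\frac1{\theta m}\sum_{j=1}^m\frac{G_j'(v_0)}{\nu_j}S_j .
\]

Since $\sum_{d\ge1}\binom{d+2}2^{-1}=1$, Theorem \ref{thm:disc} and Lemma \ref{lem:rate} give
\[
\sum_jS_j^2/\nu_j=\|F\|^2\le5A_0^2\le5(k+m)^2/L^2 .
\]
By the Cauchy--Schwarz inequality,
\[
L\,|\lambda_n-p_{m+1}|\le\frac{\sqrt5\,(k+m)}{\theta m}\,e_n .
\]
The fraction is less than $5$ for MA and less than $11$ for FD. Together with Lemma \ref{lem:rate}, this proves the bounds on $|L\lambda_n-1|$.

It remains to estimate $e_n$. Write $\rho_j=\rho_{m,j}$, $\rho_{m+1}=0$ and $x_j=j^2/m$. We have $\rho_j-\rho_{j+1}=\rho_j(2j+1)/(m+j+1)$, so $1/\nu_j\le Cx_j^2(\rho_j-\rho_{j+1})$ for $j\ge1$. Let $J$ be a random index in $\{n,\dots,m\}$ with $P(J\ge j)=\rho_j/\rho_n$. By \eqref{eq:rho}, $P(x_J-x_n\ge x)\le e^{-2x/3}$. Hence
\begin{equation}\label{eq:tail}
\sum_{j=n}^m\frac{(1+x_j)^2}{\nu_j}\le C\rho_n\,\E(1+x_J)^4\le C(1+x_n)^4\rho_n\le Ce^{-x_n/2}.
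\end{equation}
For MA we have $|G_j'(0)|\le3+4x_j$, and part 1 follows.

For FD, $e_n=|f'(-1/2)|$ for some $f$ of norm $1$ in the span of $G_n,\dots,G_m$. By the Cauchy--Schwarz inequality, $|f(v)|\le(1-|v|^2)^{-3/2}\le4$ for $|v|\le3/4$. For $v\in[0,1/2]$, the definition of $G_j$ gives $0\le G_j(v)\le(1-v)^{-3}\le8$. On this interval, \eqref{eq:tail} therefore gives
\[
|f(v)|\le8\Bigl(\sum_{j\ge n}1/\nu_j\Bigr)^{1/2}\le Ce^{-x_n/4}.
\]
The two-constants theorem \citep[Section 4.3]{Rans95} bounds $\log|f|$ inside a domain by the average of its boundary bounds under harmonic measure. Apply it in the fixed domain $\{|v|<3/4\}\setminus[0,1/2]$. We get $|f(v)|\le Ce^{-cx_n}$ for $|v+1/2|\le1/8$. Cauchy's estimate for $f'(-1/2)$ completes the proof.
\end{proof}

The proof of part 1 uses only that the alarm rule is invariant under permutations of the window. The same coefficients and error bound therefore apply to two-sided moving averages, moving medians, moving ranges and moving variances.

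\section{Optimality of the order $\sqrt k$}\label{sec:opt}
Call two noise distributions a \emph{test pair} if both are symmetric with finite support and they are used with the same threshold. Quantities belonging to the second distribution carry a prime.

\begin{theorem}[Order $\sqrt k$ is necessary]\label{thm:lower}
Consider either scheme, and let $1\le n<m$. There are test pairs with arbitrarily large ARLs and with $q_i=q_i'$ for all $i\le n$, such that
\begin{equation}\label{eq:lower}
\frac{L'}L\ge1+\frac{\sqrt{\rho_{k,sn}}}{600\,k^5}.
\end{equation}
If $n\le c\sqrt k$, there are such pairs with $L'/L\ge1+c$.
\end{theorem}

No function of $q_1,\dots,q_n$ can distinguish the members of such a pair. For MA, where $s=1$, Theorems \ref{thm:main} and \ref{thm:lower} thus show that the best worst-case relative error, as $L/k\to\infty$, is $\sqrt{\rho_{k,n}}$ up to a power of $k$.

\begin{proof}
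\emph{Step 1: a family of noise distributions.} Given $w\in[0,\infty)^k$ and a small $\epsilon>0$, let $h=k+1$ and $X=U+V$, where $U$ and $V$ are independent and
\begin{align*}
P\Bigl(U=\pm\frac1{k+1}\Bigr)&=\frac1{8k},\qquad P(V=\pm1)=\epsilon,\\
P\bigl(V=\pm(k+2-d)\bigr)&=\frac{w_d\,\epsilon^{2k+1-d}}{d\binom kd}\qquad(1\le d\le k).
\end{align*}
These are the probabilities of each sign, and the remaining mass is at $0$. Call $\pm1$ a unit and $\pm(k+2-d)$ a spike of type $d$.

Let $\bar p_j$ denote $p_j$ for the noise $U$ alone, at threshold $0$. Put $g_0=\bar p_1$ and $g_j=\bar p_j-\bar p_{j+1}$. Then
\begin{equation}\label{eq:g}
g_0\ge\frac1{16},\qquad g_j\ge\frac1{128k^2}\ \ (1\le j\le m),\qquad \sum_{j=2}^mg_j\le\bar p_2\le\frac1k .
\end{equation}
For the first bound, let exactly one $U_i$ in the window be nonzero, with the sign of its weight. For the second, use \eqref{eq:pn} and let only $U_1$ and $U_{k+j}$ be nonzero among $U_1,\dots,U_{k+j}$, with suitable signs. For the third, note that $Y_2-Y_1$ involves at most three observations.

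Among the first $k+m$ observations, two spikes occur with probability $O(\epsilon^{2k+2})$. A spike of type $d$ together with at least $d$ units occurs with probability $O(\epsilon^{2k+1})$. Exclude these events. An alarm then requires a spike of some type $d$ and exactly $d-1$ units, all in the window and all with the signs of their weights. Their contribution is exactly $h$, so the alarm occurs precisely when the contribution of the $U_i$ is positive.

The first window has such a configuration of type $d$ with probability $w_d\epsilon^{2k}+O(\epsilon^{2k+1})$, and its $d$ positions are uniformly distributed. The configuration is still valid in window $j+1$, and then also in the windows between, exactly when it lies in the $k-sj$ positions that keep their weight. Put
\[
\phi_w(j)=\sum_{d=1}^kw_d\frac{\binom{k-sj}d}{\binom kd}=\sum_{d=1}^kw_d\frac{\binom{k-d}{sj}}{\binom k{sj}} .
\]
By \eqref{eq:pn}, for $1\le i\le m+1$,
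\begin{equation}\label{eq:pi}
\epsilon^{-2k}p_i=\pi_i(w)+O(\epsilon),\qquad
\pi_i(w)=g_0\phi_w(0)-\sum_{j=1}^{i-1}g_j\phi_w(j).
\end{equation}
The quantity $\epsilon^{-2k}p_i$ is a polynomial in $(w,\epsilon)$.

Lemma \ref{lem:rate} gives $p_{m+1}\ge q_mp_1/k$, so $\pi_{m+1}(w)>0$ for $w\ne0$. It also gives $L\to\infty$ and $Lp_{m+1}\to1$ as $\epsilon\to0$. Finally, \eqref{eq:g} yields
\begin{equation}\label{eq:pi2}
\pi_{m+1}(w)\le\pi_2(w)=g_0\bigl(\phi_w(0)-\phi_w(1)\bigr)+\bar p_2\phi_w(1)\le\frac3k\sum_d d\,w_d .
\end{equation}

\emph{Step 2: a perturbation invisible at low order.} Call $\sigma\in\mathbb R^k$ \emph{$N$-admissible} if $\sigma_1=1$, it has at most $N$ sign changes, and $\sum_d\sigma_dd^l=0$ for $0\le l<N$. Put $\|\sigma\|_*=\sum_dd|\sigma_d|$.

For such $\sigma$, write $\sum_d\sigma_dv^d=v(1-v)^NR(v)$ with $R(v)=\sum_iR_iv^i$. Multiplication by $1-v$ increases the number of sign changes of the coefficients, as in Descartes' rule. Hence all $R_i\ge0$. Taking $N$ differences of $\binom{k-d}{sj}$ gives
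\begin{equation}\label{eq:phi}
0\le\phi_\sigma(j)=\sum_iR_i\frac{\binom{k-1-i-N}{sj-N}}{\binom k{sj}}\le R(1)\Bigl(\frac{sj}k\Bigr)^N,
\end{equation}
and $\phi_\sigma(j)=0$ when $sj<N$.

Choose $w$ with $w_d>|\sigma_d|$ for all $d$ and $\sum d\,w_d\le\frac43\|\sigma\|_*$. Let $w'=w+\sigma$. By \eqref{eq:g}--\eqref{eq:phi}, the corresponding ARLs satisfy
\begin{equation}\label{eq:ratio}
\lim_{\epsilon\to0}\frac{L'}L=\frac{\pi_{m+1}(w)}{\pi_{m+1}(w')}\ge1+\frac{\sum_{j=1}^m\phi_\sigma(j)}{512\,k\,\|\sigma\|_*}.
\end{equation}

If $s(n-1)<N$, then $\pi_i(w)=\pi_i(w')$ for $i\le n$. We can make the survival probabilities agree exactly. Indeed, the linear map $w\mapsto(\pi_1,\dots,\pi_n)$ is onto, because the $g_j$ are positive and the polynomials $d\mapsto\binom{k-d}{sj}$, $j<n$, have distinct degrees below $k$. By the implicit function theorem, we can replace $w'$ by $w'+O(\epsilon)$ so that $p_i=p_i'$ for $i\le n$. This leaves \eqref{eq:ratio} unchanged.

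\emph{Step 3: proof of \eqref{eq:lower}.} Let $N=sn\le k-s$. Take for $\sigma_d$ the values of the discrete Chebyshev polynomial of degree $N$ on $\{1,\dots,k\}$, normalized by $\sigma_1=1$. This is the Hahn polynomial with $\alpha=\beta=0$, and $\sigma$ is $N$-admissible. We have
\[
\sigma_2=1-\frac{N(N+1)}{k-1},\qquad
\sum_d\sigma_d^2=\frac{k^2}{(2N+1)(k-N)\rho_{k,N}}\le\frac k{\rho_{k,N}} .
\]
Thus $\|\sigma\|_*\le k^2/\sqrt{\rho_{k,N}}$. For MA, $\phi_\sigma(m-1)=1/k$. For FD,
\[
\phi_\sigma(m-1)=\frac2k+\frac{2\sigma_2}{k(k-1)}\ge\frac4{k(k-1)} .
\]
Both values are at least $k^{-2}$, so \eqref{eq:ratio} gives \eqref{eq:lower} for small $\epsilon$.

\emph{Step 4: the case $n\le c\sqrt k$.} Let $J\ge2$ with $J^2<k$, and let $D=\{0,1,4,\dots,J^2\}\cup\{2,3\}$. Define
\begin{equation}\label{eq:squares}
\sigma_{1+x}=\prod_{y\in D\setminus\{0\}}(-y)\Big/\prod_{y\in D\setminus\{x\}}(x-y)\qquad(x\in D),
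\end{equation}
and let the other entries be $0$. These are normalized divided-difference weights on $J+3$ nodes, so $\sigma$ is $(J+2)$-admissible. For $1\le j\le J$,
\[
|\sigma_{1+j^2}|=\frac{12\,\rho_{J,j}}{|(j^2-2)(j^2-3)|}.
\]
The entries at $x=2,3$ are bounded uniformly in $J$, since $\prod_{j\ge2}(1-3/j^2)>0$. Hence $\|\sigma\|_*\le C$.

Put $u=1-j/m$. The ratio $\binom{k-sj}d/\binom kd$ equals $u$ for $d=1$ and is at most $u^2$ for $d\ge2$. Thus $\phi_\sigma(j)\ge u-Cu^2$. Since also $\phi_\sigma\ge0$, we have $\sum_j\phi_\sigma(j)\ge ck$ once $k$ exceeds an absolute constant. The limit in \eqref{eq:ratio} is then at least $1+c$, uniformly in $J$.

Now take $J=\lfloor\sqrt{k-1}\rfloor$. If $1\le n\le c\sqrt k$ with $c$ small, then $k$ is large and $s(n-1)<J+2$. Step 2 completes the proof.
\end{proof}

The series \eqref{eq:lambda} takes high differences, so it amplifies errors in the MPDFs. The next theorem determines the precision required. Up to constants, the order multiplied by the number of correct digits must reach the span. The proof of part 1 combines duality with complex analysis, in the manner of \cite{Moitra13}.

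\begin{theorem}[MPDFs of finite precision]\label{thm:prec}
Let $1\le n<m$, $0<\eta\le1/e$, and $\Lambda=(n/k)\min\{n,\log(1/\eta)\}$.
\begin{enumerate}
\item There are coefficients $a_1,\dots,a_n$, depending only on the scheme, $k$, $n$ and $\eta$, with the following property. Under the assumptions of Theorem \ref{thm:disc}, if $|z_i-(1-q_i)|\le\eta(1-q_i)$ for $i\le n$, then
\[
\Bigl|L\sum_{i=1}^na_iz_i-1\Bigr|\le Ce^{-c\Lambda}+\frac{6k}L .
\]
\item If $\Lambda\le c$, then for either scheme there are test pairs with arbitrarily large ARLs, $|q_i-q_i'|\le\eta(1-q_i)$ for $i\le n$, and $L'/L\ge1+c$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For $y\in\mathbb R^{m+1}$, put $f_y(v)=\sum_j\binom mjt^j(1-t)^{m-j}y_{j+1}$, with $t=\theta(1-v)$. Let $\|y\|$ be the largest modulus among the entries of $y$ and the coefficients of $f_y$. We claim that
\begin{equation}\label{eq:dual}
|y_{m+1}-y_m|\le\frac{Ce^{-c\Lambda}}k\max\Bigl\{\|y\|,\ \eta^{-1}\max_{i\le n}|y_i|\Bigr\}.
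\end{equation}
Normalize the outer maximum to be $1$. For real $t\in[0,n/(8m)]$, the binomial weights with $j\ge n$ sum to at most $(emt/n)^n\le e^{-n}$. Hence $|f_y|\le\eta+e^{-n}$ there. In the unit disc, $|f_y(v)|\le2/(1-|v|^2)$.

Regard $g=(1-v)^2f_y(v)$ as a function of $\zeta=(1+v)/(1-v)-1/6$. Then $|g|\le12$ on the half-plane $\operatorname{Re}\zeta>0$, and $|g|\le\eta+e^{-n}$ on the ray $[r,\infty)$, where $r=16m/n$. The map $\zeta\mapsto\sqrt{r^2/\zeta^2-1}$ takes the half-plane with this ray removed onto the half-plane, and takes the ray to $[-i,i]$. So the ray has harmonic measure at least $c/r$ from the points corresponding to a fixed small disc about $v_0$.

The two-constants theorem and Cauchy's estimate now give
\[
|f_y'(v_0)|\le C(\eta+e^{-n})^{cn/m}\le Ce^{-c\Lambda}.
\]
Since $f_y'(v_0)=-\theta m(y_{m+1}-y_m)$, this proves \eqref{eq:dual}.

By \eqref{eq:dual} and the Hahn--Banach theorem, $y_{m+1}-y_m=\sum_{i\le n}a_iy_i+\ell(y)$, where $\ell$ is linear and $\eta\sum|a_i|+\|\ell\|\le Ce^{-c\Lambda}/k$. Apply this to $y_i=1-q_i$. Theorem \ref{thm:disc} and Lemma \ref{lem:rate} give $\|y\|\le4k/L$. Therefore $|\sum a_iz_i-p_{m+1}|\le Ce^{-c\Lambda}/L$, and Lemma \ref{lem:rate} proves part 1.

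2. Put $b=\log(1/\eta)\ge1$. If $n\le b$, the assertion follows from Theorem \ref{thm:lower}. Otherwise $b^2\le nb\le ck$. Use \eqref{eq:squares} with $J=\lceil b\rceil+3$, so that $N=J+2\le7b$. For small $c$, we have $J^2<k$ and $2nN/k\le1/e$.

Here $R(1)=6J!^2/N!\le N^N$. By \eqref{eq:phi}, $\phi_\sigma(j)\le e^{-N}\le e^{-5}\eta$ for $j\le n$, and $\phi_\sigma(0)=\phi_\sigma(1)=0$. Take $w$ and $w'=w+\sigma$ as in Step 2. By \eqref{eq:g} and \eqref{eq:pi}, for $i\le n$,
\[
\lim_{\epsilon\to0}\epsilon^{-2k}|q_i-q_i'|\le e^{-5}\eta\,n\bar p_2\le e^{-5}\eta,
\qquad
\lim_{\epsilon\to0}\epsilon^{-2k}(1-q_i)\ge g_0w_1\ge\frac1{16}.
\]
Thus the required closeness holds for small $\epsilon$. Step 4 gives $L'/L\ge1+c$.
\end{proof}

\section{Comparison with the approximation of order $\lceil k/2\rceil$}\label{sec:comp}
We now return to the series \eqref{eq:Ln}. The observation of \cite{Kar09} holds for every noise in the FD case. In the MA case, the relative error need not vanish as the ARL grows.

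\begin{theorem}[The geometric series below order $k$]\label{thm:half}
\leavevmode
\begin{enumerate}
\item For the FD scheme with arbitrary noise, and any threshold with $q_{m-1}>0$,
\[
L-8k\le L_{k/2}\le L+3k/2 .
\]
\item For the MA scheme and $2\le n<k$, there are symmetric noise distributions and thresholds with arbitrarily large ARL for which
\[
L_n/L\le1-(1-n/k)^2/800 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Lemma \ref{lem:rate} gives $q_{m-1}/p_m\le L$, and hence $L_m\le k+m+L$. It also gives $q_mq_{m-1}\ge1-3k/L$ and $1/p_m\ge L/(1+6k/L)$. Therefore
\[
L_m\ge k+L\,\frac{1-3k/L}{1+6k/L}\ge L-8k .
\]

2. Use the noise of Step 1 with $w=(1,0,\dots,0)$, so that $\phi_w(j)=1-j/k$. As $\epsilon\to0$, we have $L_np_n\to1$, and so $L_n/L\to\pi_{k+1}/\pi_n$. By \eqref{eq:g} and \eqref{eq:pi}, $\pi_n-\pi_{k+1}\ge(1-n/k)^2/(256k)$. By \eqref{eq:pi2}, $\pi_n\le3/k$. The assertion follows.
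\end{proof}

Part 1 supplies bounds of LBH type for the FD scheme, to which \eqref{eq:lbh} does not apply, and it needs only order $k/2$. The error in part 2 comes from the geometric continuation, since the same probabilities contain much more information. By Stirling's formula, $\sqrt{\rho_{k,\lceil k/2\rceil}}$ has order $(16/27)^{k/4}$. For the MA scheme with any noise, Theorem \ref{thm:main} therefore gives
\[
|L\lambda_{\lceil k/2\rceil}-1|\le Ck^2(16/27)^{k/4}+2k/L .
\]
By Theorem \ref{thm:lower}, the base $(16/27)^{1/4}\approx0.877$ cannot be improved.

\section{Conclusion}\label{sec:conc}
We have determined how many survival probabilities are needed to approximate the ARL without further knowledge of the noise, when the ARL is large compared with the span. The answer is of order $\sqrt k$ for the moving average with arbitrary i.i.d.\ noise, and for the one-sided filtered derivative with symmetric i.i.d.\ noise. At that order, the probabilities must be known to a number of digits that is also of order $\sqrt k$.

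These results concern order and precision, and we make no claim about running time. The constants have not been optimized, and the guarantees are mainly informative for long windows. For the filtered derivative with asymmetric noise, we have proved that order $k/2$ suffices. Whether order $\sqrt k$ suffices in that case remains open.

\end{document}
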